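\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}

\begin{document}

\title{The objectives of coalitions and the efficiency of cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Ismail's cooperative extensive form games, players may merge into coalitions during play, and each coalition maximizes a utility function of its own. I ask whether a designer who knows the game can choose these functions so that every cooperative equilibrium system is Pareto efficient. The games are finite and have perfect information, with no chance moves, payoff ties or transfers. All utilities depend only on the terminal node, and coalitional utilities must respect the unanimous preferences of members. With two players the designer can always succeed, and a suitable function can be found in quadratic time. For every $n\geq3$ there is an $n$-player game in which she cannot succeed, even if she may also ban coalitions. With three players, deciding whether she can succeed is NP-complete. For utilities of this kind, the impossibility result answers an open question of Ismail in the negative.
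\end{abstract}

\section{Introduction}

\begin{quote}
According to a widely held view in economics, a Pareto-efficient allocation of resources can be attained through voluntary bargaining among rational agents in a world where there is neither private information nor bargaining costs. (Okada, 2000.)
\end{quote}

The cooperative extensive form games of Ismail (2023) offer an unusual way to test this view. At any node, the active player may merge with players who move later, provided they all consent. The merged player then maximizes its own utility function, which is a free parameter of the model. The solution concept, the \emph{cooperative equilibrium system} (CES), determines both the mergers and the actions. Ismail proves that a CES exists and observes that it may be inefficient. He leaves open whether some general class of coalitional utilities, perhaps obtained from a characteristic function, guarantees efficiency.

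This paper treats coalitional utilities as instruments, much as the charter of a joint venture is an instrument. A designer sees the whole tree and all individual payoffs. She cannot change them, and she cannot force anyone to merge. She only decides what each coalition would maximize if it formed. \emph{In which games can she make the outcome efficient?} To my knowledge, this game-by-game question has not been studied.

I consider finite games with perfect information and no chance moves, in which no player is indifferent between two terminal nodes. There are no transfers, and all utilities depend only on the terminal node, so merging is free. Coalitional utilities must be \emph{Paretian}: a coalition prefers one outcome to another whenever all its members do. Weighted sums, minima and products of positive payoffs qualify, and so do rankings tailored to the tree. There are three main results.

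First, with two players who are free to merge, the designer can always ensure efficiency (Theorem~\ref{thm:two}). The proof is constructive. She needs more information than the characteristic function contains (Proposition~\ref{prop:char}).

Second, for every $n\geq 3$ there is an $n$-player game, with $2n+11$ terminal nodes, in which no Paretian utilities ensure efficiency (Theorem~\ref{thm:three}). This remains so if the designer may also decide which coalitions are feasible. Hence no class of Paretian utilities on terminal nodes ensures efficiency in all games, however its members are derived.

Third, with all coalitions feasible, it is NP-complete to decide whether she can succeed in a given three-player game (Theorem~\ref{thm:np}). Unless $\mathrm{P}=\mathrm{NP}$, these games have no characterization that can be checked in polynomial time.

\section{An informal discussion and an example}
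\label{sec:example}

\head{The designer's problem} Suppose that backward induction leads to an inefficient outcome. The obvious remedy is to make the grand coalition's favorite outcome one that everybody prefers to it. The players should then be willing to merge at the root.

\head{Why the remedy fails} The same coalition, with the same objective, can also form at later nodes. That prospect changes what happens if the players do not merge at the root. The designer's target therefore moves the disagreement outcome against which it is judged. She needs a target that beats the disagreement outcome it creates, and this is a fixed-point problem.

\subsection{A centipede game}

Table~\ref{tab:example} describes a game with decision nodes $x_1,\dots,x_7$, where $x_1$ is the root. At each node the active player exits or continues. Continuing at $x_7$ yields $(9,6)$. The efficient outcomes are $(9,6)$ and $(6,9)$.

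\begin{table}[h]
\centering\small
\begin{tabular}{l|ccccccc}
Node & $x_1$&$x_2$&$x_3$&$x_4$&$x_5$&$x_6$&$x_7$\\
Active player &2&1&2&1&2&1&2\\
Exit payoffs &(8,4)&(4,3)&(5,7)&(2,8)&(1,2)&(7,1)&(6,9)\\ \hline
No cooperation &(8,4)&(4,3)&(2,8)&(2,8)&(1,2)&(7,1)&(6,9)\\
Favorite $(9,6)$ &(5,7)&(5,7)&(5,7)&(9,6)&(9,6)&\textbf{(9,6)}&(6,9)\\
Favorite $(6,9)$ &(6,9)&(6,9)&(6,9)&(6,9)&\textbf{(6,9)}&(7,1)&(6,9)
\end{tabular}
\caption{A centipede game and the outcomes of its subgames. Bold marks a merger.}
\label{tab:example}
\end{table}

The last three rows are computed from right to left. At each node the active player finds his best action. The two players merge if both prefer the coalition's favorite to the result of that action.

Without cooperation the outcome is $(8,4)$, and only $(9,6)$ is better for both players. If $(9,6)$ is the coalition's favorite, however, the outcome is $(5,7)$, which is again inefficient. The designer succeeds by choosing $(6,9)$, although player 1 likes it less than the non-cooperative outcome. Theorem~\ref{thm:two} says that with two players some choice always works. In the game of Theorem~\ref{thm:three}, each target produces an outcome that only another target would improve.

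\section{Related literature}

\subsection{Efficiency of voluntary agreements}

Binding agreements are known not to guarantee efficiency. Ray and Vohra (1997) and Diamantoudi and Xue (2007) show this for farsighted coalition formation, and Jackson and Wilkie (2005) for commitments to side payments. The closest precedent for the contrast between two and three players is Ellingsen and Paltseva (2016). In their contracting game, all consistent equilibria are efficient with two players. With more players and voluntary participation, all may be inefficient.

Efficiency can be restored by renegotiation (Okada, 2000) or, under suitable conditions, by successive small commitments (Geffner, Oesterheld and Conitzer, 2025). Heitzig (2026) studies how the rule for sharing surplus affects whether the grand coalition forms. These models use transfers.

The present paper differs in its instrument, which is the coalition's utility function. The positive result uses no transfers, and the negative result holds in a single game for all Paretian utilities at once. The idea that an objective function can be chosen for its strategic effects comes from the literature on delegation (Vickers, 1985; Fershtman and Judd, 1987).

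\subsection{Computation and proof ideas}

Ismail (2023) notes that the number of games to be solved in computing a CES grows exponentially with the number of players. Theorem~\ref{thm:np} concerns a different difficulty, since with three players a CES is easy to compute. Other models of cooperation on trees include the coalitional improvement dynamics of Brihaye et al.\ (2017) and the smart contracts of Hall-Andersen and Schwartzbach (2021), who prove hardness results for their model.

The proof of Theorem~\ref{thm:two} ends with the one-dimensional case of Sperner's lemma. The game behind Theorems~\ref{thm:three} and~\ref{thm:np} combines a Condorcet cycle with the preference cycle in Sen's (1970) paradox of the Paretian liberal. Encoding clauses and literals as branches of a game tree is standard; see, e.g., von Stengel and Forges (2008).

\section{The setup and the design problem}
\label{sec:setup}

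\head{Games} A \emph{game} is a finite tree with perfect information and no chance moves. The players are $N=\{1,\dots,n\}$, and the terminal nodes, or \emph{leaves}, form the set $Z$. Let $Z(x)$ be the set of leaves of the subgame at $x$. Player $i$ has a utility $u_i:Z\to\mathbb R$, with preference relation $\succ_i$. The game is \emph{generic} if every $u_i$ is injective. A leaf \emph{dominates} another if all players strictly prefer it. A leaf is \emph{efficient} if no leaf dominates it.

\head{Coalitions} All coalitions are feasible unless stated otherwise, and singletons always are. Each feasible coalition $C$ has a utility $u_C:Z\to\mathbb R$, with $u_{\{i\}}=u_i$. It is \emph{strict} if it is injective. It is \emph{Paretian} if $u_C(z)>u_C(z')$ whenever $z\succ_i z'$ for all $i\in C$.

\head{Positions} A \emph{position} $(x,P)$ consists of a node and a partition of $N$ into feasible coalitions, called \emph{blocks}. Let $P^0$ be the partition into singletons. If $C$ is a union of blocks of $P$, then $P_C$ is obtained by merging them. Ismail calls $(x,P_C)$ a parallel game.

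The next definition restates his recursion for pure strategies. It records only the outcome and the coalition that acts, because the recursion uses nothing else.

\begin{definition}[CES; Ismail, 2023]
\label{def:ces}
The outcome of a position at a leaf is that leaf. Let $x$ be a decision node, and let $M\in P$ be the block of the active player. A \emph{solution} of $(x,P)$ is a pair, consisting of an outcome in $Z(x)$ and a coalition acting at $x$, obtained as follows.
\begin{enumerate}
\item[(a)] Take an outcome of $(y,P)$ for each child $y$ of $x$. Choose one of these that maximizes $u_M$, and call it the \emph{default} $V_0(x,P)$.
\item[(b)] For each feasible $C\supsetneq M$ that is the union of $M$ and some blocks that move below $x$, take a solution of $(x,P_C)$. These solutions are the \emph{offers}. List them in nondecreasing order of $u_M$. Among tied offers, the one for $C$ precedes the one for $C'$ if $C\subsetneq C'$.
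\item[(c)] Initially the pair $(V_0(x,P),M)$ \emph{stands}. Go through the list. An offer $(z,\bar C)$ replaces the standing pair if every member of $\bar C$ strictly prefers $z$ to the standing outcome. The last standing pair is the solution.
\end{enumerate}
A \emph{CES} is a run of this recursion from the root with partition $P^0$.
\end{definition}

I write $V(x,P)$ for the outcome of a solution, and $V(x)$ for $V(x,P^0)$. Ties may be resolved differently each time a position is solved. Assertions about $V$ and $V_0$ apply to every resolution under consideration.

\begin{remark}
In Ismail's terms, the default is the non-cooperative reference system, the standing pairs are the individually rational reference systems, and the last of them is the credible one. I read his consenting coalition $\bar C$ as the coalition that acts at $x$ in the solution of the parallel game. One could also require the consent of players who join it at later nodes. The proofs of Theorems~\ref{thm:two} and~\ref{thm:three} would be unchanged. Theorem~\ref{thm:np} uses the reading given here.
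\end{remark}

\begin{definition}[Ensuring efficiency]
Coalitional utilities \emph{ensure efficiency} in a game if every CES has an efficient outcome.
\end{definition}

Call a CES \emph{consistent} if each coalition $C$ makes all its choices in step (a) according to one linear order $\succ_C$ on $Z$ that refines $u_C$. A consistent CES always exists, and if all utilities are strict then every CES is consistent. In a consistent CES with $N$ feasible, let $T(x)$ be the $\succ_N$-best leaf in $Z(x)$. Then $V(x,\{N\})=T(x)$.

\section{Efficient cooperative equilibrium systems}

\subsection{Two-player games}
\label{sec:two}

With two players, a consistent CES satisfies
\begin{equation}
\label{eq:two}
V(x)=\begin{cases}T(x)&\text{if $T(x)$ dominates $V_0(x,P^0)$,}\\ V_0(x,P^0)&\text{otherwise.}\end{cases}
\end{equation}
The formula also holds if only one player moves in the subgame, since the default is then his best leaf.

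\subsubsection{A constructive algorithm}

Fix a generic game. Let $E$ be the set of its efficient leaves, and let $E(x)=E\cap Z(x)$. For $e,e'\in E$, write $e<e'$ if $u_1(e)<u_1(e')$, or equivalently if $u_2(e)>u_2(e')$. Two elements of $E(x)$ are \emph{neighbors} in $E(x)$ if no element of $E(x)$ lies strictly between them.

The coalition will rank the leaves in $E$ first, and then the remaining leaves in decreasing order of $u_1$. Every such ranking is Paretian, so only the order on $E$ remains to be chosen. By \eqref{eq:two}, $V(x)$ depends only on the order on $E(x)$.

For each node $x$ and each $e\in E(x)$, the algorithm builds an order $O_x(e)$ on $E(x)$ that puts $e$ first. Let $v_x(e)$ be the resulting value of $V(x)$.

\begin{enumerate}
\item \textbf{Base case}: If $x\in E$ is a leaf, there is only one order, and $v_x(x)=x$.
\item \textbf{Induction step}: Let $x$ be a decision node and $e\in E(x)$.
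\begin{enumerate}
\item For each child $y$ with $E(y)\neq\emptyset$, choose a \emph{proxy} $p_y(e)\in E(y)$. If $e\in E(y)$, the proxy is $e$. If $e<\min E(y)$, it is $\min E(y)$, and if $e>\max E(y)$, it is $\max E(y)$. Otherwise $g<e<g'$ for some neighbors $g,g'$ in $E(y)$, and
\[
p_y(e)=\begin{cases}g&\text{if } v_y(g)\succ_2 g',\\ g'&\text{otherwise.}\end{cases}
\]
\item Let $O_x(e)$ be the concatenation of the orders $O_y(p_y(e))$, beginning with the child whose subgame contains $e$.
\end{enumerate}
\item \textbf{Output}: At the root $x$, find $e\in E$ with $v_x(e)=e$, and return $O_x(e)$.
\end{enumerate}

The proxies specify what the coalition would want in subgames where its favorite outcome can no longer be reached. They are chosen so that the fixed point in the last step exists.

\begin{theorem}[Possibility: two players]
\label{thm:two}
In every generic two-player game in which $N$ is feasible, some strict Paretian utility $u_N$ ensures efficiency. The algorithm finds one in $O(m^2)$ operations, where $m$ is the number of nodes.
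\end{theorem}

The proof is in Appendix~\ref{app:two}.

\subsubsection{The characteristic function is not enough}

Let the \emph{characteristic data} of a two-player game be its two maximin values and its set of efficient payoff vectors. These data determine the usual characteristic functions, with or without transferable utility.

\begin{proposition}[Characteristic functions]
\label{prop:char}
There are two generic two-player games with the same characteristic data such that, for every function $W:\mathbb R^2\to\mathbb R$, monotone or not, the utility $u_N=W(u_1,u_2)$ fails to ensure efficiency in at least one of them.
\end{proposition}

The proof is in Appendix~\ref{app:char}.

\subsection{Games with three or more players}
\label{sec:three}

\subsubsection{The construction}

Fix $n\geq3$ and a Boolean formula $\varphi$ in conjunctive normal form, with nonempty clauses. I define a game $\Gamma_n(\varphi)$.

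\head{The spine} The tree contains a path $x_1,x_2,x_3,x_4,y_1,\dots,y_{n+1}$, called the \emph{spine}, which starts at the root $x_1$. At each of these nodes except the last, the active player may continue along the spine. The other actions lead to the following leaves and subgames.
\begin{center}
\begin{tabular}{c|c|l}
Node & Active player & Other actions lead to\\ \hline
$x_1$ & 3 & the leaf $a$\\
$x_2$ & 1 & one clause game for each clause of $\varphi$\\
$x_3$ & 2 & the leaf $c$\\
$x_4$ & 3 & the leaf $b$\\
$y_k$, $1\leq k\leq n$ & $k$ & the leaf $d_k$\\
$y_{n+1}$ & 1 & the leaves $a^*,c^*,f_1,\dots,f_n$
\end{tabular}
\end{center}

\head{Clause games} Each occurrence $o$ of a literal in $\varphi$ has a \emph{literal game}. In it, player 1 either takes a leaf $r_o$ or hands the move to a \emph{tester}, who chooses between leaves $s_o$ and $\ell_o$. The tester is player 2 if the literal is positive, and player 3 if it is negative. In a \emph{clause game}, player 2 chooses one of the literal games of the clause. For a clause with one literal, the clause game is just the literal game.

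\head{Preferences} Let $D,F,R,S,L$ be the sets of leaves of the form $d_k,f_k,r_o,s_o,\ell_o$, respectively, and let $F_{-k}=F\setminus\{f_k\}$. The rankings are
\[
\begin{array}{rl}
1:& F_{-1}\succ a^*\succ a\succ b\succ D\succ L\succ c^*\succ c\succ R\succ S\succ f_1,\\[2pt]
2:& F_{-2}\succ b\succ c^*\succ c\succ a^*\succ a\succ D\succ R\succ S\cup L\succ f_2,\\[2pt]
3:& F_{-3}\succ c^*\succ c\succ a^*\succ a\succ b\succ D\succ R\succ S\cup L\succ f_3,\\[2pt]
k\geq4:& F_{-k}\succ a^*\succ a\succ c^*\succ c\succ b\succ D\succ R\succ S\cup L\succ f_k.
\end{array}
\]
Players 2 and 3 rank $S\cup L$ variable by variable, taking the variables in the same order. For a given variable, let $S^+,L^+$ be the sets of leaves that come from its positive occurrences, and $S^-,L^-$ those from its negative occurrences. These are ranked as follows:
\begin{equation}
\label{eq:sen}
L^-\succ_2S^+\succ_2L^+\succ_2S^-,\qquad L^+\succ_3S^-\succ_3L^-\succ_3S^+.
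\end{equation}
Complete the rankings to linear orders in any way, and use ranks as payoffs. The game is generic and every player moves. Note that $a^*$ dominates $a$ and every leaf in $D$, that $c^*$ dominates $c$, and that $c^*$ is efficient.

\begin{theorem}[Impossibility: three or more players]
\label{thm:three}
For every $n\geq3$ there is a generic $n$-player game with $2n+11$ leaves, in which every player moves, with the following property. For every family of feasible coalitions and all Paretian coalitional utilities, every consistent CES is inefficient. Thus no Paretian utilities ensure efficiency, and if they are strict, every CES is inefficient.
\end{theorem}

\begin{theorem}[Complexity]
\label{thm:np}
Consider the problem of deciding, for an explicitly given generic $n$-player game with all coalitions feasible, whether some Paretian coalitional utilities ensure efficiency. It is NP-complete for $n=3$, and NP-hard for each fixed $n\geq4$.
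\end{theorem}

The proofs are in Appendices~\ref{app:three} and~\ref{app:np}. They use only the rankings. Theorem~\ref{thm:three} therefore holds on an open set of payoffs. The loss can also be made as large as one likes: for $K>1$, give each player $K^j$ at his $j$th worst leaf. Every consistent CES then forgoes an outcome that would multiply every player's payoff by at least $K$.

\subsubsection{Informal description}

Players 1, 2 and 3 rank the groups $\{a^*,a\}$, $\{b\}$ and $\{c^*,c\}$ in a Condorcet cycle. Only the grand coalition can deliver $a^*$ or $c^*$, because any smaller coalition would choose a leaf in $F$ instead. If the grand coalition would choose $a^*$, the outcome is $c$. If it would choose anything else, the default at the root is $a$.

One escape remains. Suppose that the grand coalition would choose $c^*$. Players 2 and 3 could merge at the root and head for $c$, at which point everybody would agree to $c^*$. But player 1 moves before they get there, and he will enter any clause game that now yields a leaf in $L$. As separate players, the testers never choose such leaves. Once merged, they cannot always keep both of their individual choices, because by \eqref{eq:sen} those choices and the Pareto principle form Sen's cycle. They can keep enough of them exactly when $\varphi$ is satisfiable.

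\subsection{Modifications}

\head{Payoff ties} Genericity cannot be dropped from Theorem~\ref{thm:two}, even if $u_N$ may be arbitrary. Let player 1 choose between two subgames. In the first, player 2 picks $(5,2)$ or $(0,2)$. In the second, player 2 may exit with $(2,5)$, then player 1 may exit with $(4,1)$, and then player 2 picks $(3,6)$ or $(6,3)$.

If the $\succ_N$-best leaf is $(6,3)$, let player 2 break his tie in favor of $(0,2)$. By \eqref{eq:two}, the outcome is $(2,5)$. Otherwise let him break it in favor of $(5,2)$. The second subgame gives player 2 at least 5, hence player 1 at most 3, and so the outcome is $(5,2)$. Both outcomes are dominated.

\head{Asking for only one efficient CES} This weaker goal is easy if $N$ is feasible and every player moves. Let $u_N(z)$ be minus the length of the longest chain of successive Pareto improvements from $z$. This utility is Paretian, and every efficient leaf maximizes it.

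Run step (c) at the root without the offer from $(x,\{N\})$, and let $z$ be the result. Now take as that offer an efficient leaf $e$ that equals or dominates $z$. The offer is reached while $z$ stands, and any later offer that fails against $z$ also fails against $e$. So the outcome is $e$. This device picks the coalition's target after the disagreement outcome is known. In the game of Theorem~\ref{thm:three}, it requires the grand coalition to resolve its ties inconsistently.

\section{Conclusions}

In generic games with perfect information and no chance moves, a suitable Paretian objective always makes cooperation between two players efficient. With three or more players there may be no suitable Paretian objectives, and it is NP-hard to find out.

Two questions remain open. The first is whether the designer can always succeed in generic games, with all coalitions feasible, if coalitions may act against the unanimous wishes of their members. The proof of Theorem~\ref{thm:three} relies on the Pareto principle and does not settle this. The second is whether Theorem~\ref{thm:two} has an analogue for games with chance moves, where efficiency must be judged among lotteries.

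\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}

\begin{lemma}
\label{lem:cross}
If $e<e'$ are neighbors in $E(x)$, then $v_x(e)\succ_2e'$ or $v_x(e')\succ_1e$.
\end{lemma}

\begin{proof}
Use induction from the leaves, where the claim is vacuous. Put $v=v_x(e)$ and $v'=v_x(e')$, and suppose that $v\preceq_2e'$ and $v'\preceq_1e$.

Since $v\preceq_2e'\prec_2e$, we have $v\neq e$. By \eqref{eq:two}, $v$ is the default under $O_x(e)$, and $e$ does not dominate it. Hence $v\succ_1e\succeq_1v'$. In the same way, $v'$ is the default under $O_x(e')$, and $v'\succ_2e'\succeq_2v$.

I claim that some child $y$ has outcomes $w$ under $O_x(e)$ and $w'$ under $O_x(e')$ such that
\begin{equation}
\label{eq:child}
w\neq w',\qquad w\preceq_2e',\qquad w'\preceq_1e.
\end{equation}
If player 1 is active at $x$, take the child with $w=v$. Then $w'\preceq_1v'\prec_1v$, which gives \eqref{eq:child}. If player 2 is active, take the child with $w'=v'$. Then $w\preceq_2v\prec_2v'$, which again gives \eqref{eq:child}.

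Since $w\neq w'$, the set $E(y)$ is nonempty and $p_y(e)\neq p_y(e')$. Moreover, $w=v_y(p_y(e))$ and $w'=v_y(p_y(e'))$. No element of $E(y)$ lies strictly between $e$ and $e'$. There are four cases.
\begin{enumerate}
\item Neither $e$ nor $e'$ is in $E(y)$. Then they have the same proxy, a contradiction.
\item Both are in $E(y)$. Then they are neighbors in $E(y)$, and \eqref{eq:child} contradicts the induction hypothesis.
\item Only $e$ is in $E(y)$. Then $p_y(e')$ is the upper neighbor $g'$ of $e$ in $E(y)$. By the proxy rule, $v_y(e)\succ_2g'$ fails. The induction hypothesis gives $w'=v_y(g')\succ_1e$, contrary to \eqref{eq:child}.
\item Only $e'$ is in $E(y)$. Then $p_y(e)$ is the lower neighbor $g$ of $e'$ in $E(y)$. By the proxy rule, $w=v_y(g)\succ_2e'$, contrary to \eqref{eq:child}.\qedhere
\end{enumerate}
\end{proof}

Let $x$ be the root, and suppose that $v_x(e)\neq e$ for all $e\in E$. By \eqref{eq:two}, $e$ does not dominate $v_x(e)$, so some player prefers $v_x(e)$ to $e$. Label $e$ with such a player. The leaf $\min E$ is the best leaf for player 2, so it has label 1. Likewise $\max E$ has label 2. Hence there are neighbors $e<e'$ in $E$ with
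\[
v_x(e)\succ_1e\quad\text{and}\quad v_x(e')\succ_2e'.
\]
By Lemma~\ref{lem:cross}, one of these two outcomes, say $z$, satisfies both $z\succ_1e$ and $z\succ_2e'$. An efficient leaf that equals or dominates $z$ then lies strictly between $e$ and $e'$, a contradiction.

Thus $v_x(e)=e$ for some $e\in E$. Let $u_N$ represent the ranking given by $O_x(e)$. It is strict and Paretian, and every CES has outcome $e$.

For the running time, find $E$ and the sorted lists $E(x)$ in $O(m^2)$ operations. Solve the subgames with $E(x)=\emptyset$ once, by \eqref{eq:two}. At the other nodes, store only the proxies and the values $v_x(e)$. Merging the sorted lists, this takes $O(|E|)$ operations per edge of the tree. One pass down the tree recovers the final order. \qed

\subsection{Proof of Proposition~\ref{prop:char}}
\label{app:char}

Take the game in Table~\ref{tab:example} and its mirror image, in which the players exchange roles. In the first game, the maximin values at $x_7,\dots,x_1$ are $6,7,1,2,2,4,4$ for player 1 and $9,1,2,2,7,3,4$ for player 2. Both games therefore have maximin values $(4,4)$ and efficient set $\{(9,6),(6,9)\}$.

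Suppose that $W(9,6)\geq W(6,9)$. In the first game, take a consistent CES with $(9,6)\succ_N(6,9)$. Then $T(x_j)\neq(6,9)$ for all $j$. Player 1 gets at least 7 at $x_6$, so $V(x_6)\neq(6,9)$. By \eqref{eq:two}, $V(x_1)\neq(6,9)$.

Player 2 gets at least 7 at $x_3$, so $V(x_3)\neq(9,6)$. Thus $V(x_1)=(9,6)$ would require $T(x_1)$ or $T(x_2)$ to be $(9,6)$. Then $T(x_j)=(9,6)$ for all $j\geq2$, and the table gives $V(x_2)=(5,7)$. The default at the root is then $(5,7)$, which $(9,6)$ does not dominate. So $V(x_1)\neq(9,6)$, and the outcome is inefficient.

If $W(6,9)\geq W(9,6)$, the same argument applies to the mirror image. \qed

\subsection{Proof of Theorem~\ref{thm:three}}
\label{app:three}

Fix a family of feasible coalitions, Paretian utilities, and orders $\succ_C$ refining them. All solutions in this subsection are consistent with these orders. The first lemma holds in every generic game.

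\begin{lemma}
\label{lem:basic}
Let $x$ be a decision node, and let $M\in P$ be the block of the active player.
\begin{enumerate}
\item[(i)] Every pair that stands at $(x,P)$ has the form $(V_0(x,P_C),C)$ with $C\supseteq M$. In particular, its outcome is an outcome of $(y,P_C)$ for some child $y$. This outcome is at least as good as $V_0(x,P)$ according to $\succ_M$.
\item[(ii)] Let $z$ be a leaf, and suppose that $V_0(x,Q)\succ_kz$ for every partition $Q$ with $\{k\}\in Q$. If $\{k\}\in P$, then $k$ prefers every outcome that stands at $(x,P)$ to $z$.
\item[(iii)] If $N$ is feasible and every player moves at or below $x$, then $T(x)$ does not dominate $V(x,P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first standing pair has this form, with $C=M$. Any other is a solution of $(x,P_{C'})$ for some $C'\supsetneq M$. It has the stated form by induction on the number of blocks, because $(P_{C'})_C=P_C$ for $C\supseteq C'$. Each replacement is preferred by all members of $M$, and $u_M$ is Paretian.

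(ii) Consider the standing pairs in turn. The hypothesis covers the first one. By (i), it also covers any later pair whose coalition excludes $k$. If the coalition includes $k$, then $k$ prefers the outcome to the previous standing outcome.

(iii) This is clear if $P=\{N\}$. Otherwise $(T(x),N)$ is an offer. If $T(x)$ dominated the final outcome $z$, then $u_M(T(x))>u_M(z)$. The offer would be reached while $z$ stands and would replace it, a contradiction.
\end{proof}

From now on the game is $\Gamma_n(\varphi)$. Say that the grand coalition \emph{aims at} $z$ if $N$ is feasible and $T(y_{n+1})=z$.

\begin{lemma}
\label{lem:exclude}
\leavevmode
\begin{enumerate}
\item[(i)] If $x\in\{x_1,\dots,x_4,y_1\}$ and $\{k\}\in P$, then $f_k$ never stands at $(x,P)$. In particular, no leaf in $F$ stands at $(x,P^0)$.
\item[(ii)] A leaf $z\in\{a^*,c^*\}$ stands at some position only if the grand coalition aims at $z$.
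\end{enumerate}
\end{lemma}

\begin{proof}
(i) Whenever $\{k\}\in Q$, we have $V_0(y_k,Q)\succeq_kd_k\succ_kf_k$. By Lemma~\ref{lem:basic}(ii), $f_k$ does not stand at any such $(y_k,Q)$. It is therefore not the default at the preceding spine node under any such $Q$. Since $f_k$ is the worst leaf for $k$, Lemma~\ref{lem:basic}(ii) applies there too. Continue up the spine.

(ii) By repeated use of Lemma~\ref{lem:basic}(i), $z=V_0(y_{n+1},Q)$ for some $Q$. If the active block omitted a player $k$, all its members would prefer $f_k$ to $z$. Hence that block is $N$, and $z=T(y_{n+1})$.
\end{proof}

If $\{2,3\}$ is feasible, let $P^{23}=P^0_{\{2,3\}}$, and write $\succ_{23}$ for the order of this coalition. Say that an occurrence $o$ \emph{passes} if $s_o\succ_{23}\ell_o$.

\begin{lemma}
\label{lem:clause}
\leavevmode
\begin{enumerate}
\item[(i)] Under $P^0$, every clause game has its outcome in $R$.
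\item[(ii)] Under $P^{23}$, a clause game has its outcome in $R$ if one of its occurrences passes, and in $L$ otherwise.
\item[(iii)] If every clause has an occurrence that passes, then $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:sen}, the tester chooses $s_o$, so the default of the literal game is $r_o$. This is the tester's best leaf in that game, so he rejects every offer. At the root of a clause game with several literals, the default is then in $R$. Player 2 prefers $R$ to $S\cup L$, so the outcome stays in $R$.

(ii) The only coalition that can newly form in a clause game is $\{1,2,3\}$. If $o$ passes, the default of its literal game is $r_o$, which is the best leaf there for player 2. If not, the default is $\ell_o$, which is the best leaf there for player 1. In both cases the default is the outcome.

Now consider a clause with several literals. Players 2 and 3 both prefer $R$ to $S\cup L$. So if some occurrence passes, the default is in $R$, and the outcome stays there. Otherwise the default is in $L$. The outcome then stays in $L$, because player 1 prefers $L$ to $R\cup S$.

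(iii) Suppose that a positive occurrence $o$ and a negative occurrence $o'$ of the same variable both pass. By \eqref{eq:sen} and the Paretian property,
\[
s_o\succ_{23}\ell_o\succ_{23}s_{o'}\succ_{23}\ell_{o'}\succ_{23}s_o,
\]
which is impossible. Hence one truth assignment makes the literals of all passing occurrences true.
\end{proof}

\begin{lemma}
\label{lem:aim}
If the grand coalition aims at $a^*$, then $V(x_1)=c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exclude}, $c^*$ never stands, and under $P^0$ no leaf in $F$ stands at $y_1$ or above. Since $a^*$ dominates every leaf in $D$, we have $T(y_1)=a^*$. Lemma~\ref{lem:basic}(iii) then gives $V(y_1,P)\in\{a^*\}\cup F$ for every $P$.

If $\{3\}\in P$, this outcome is not $f_3$, so $V(y_1,P)\succ_3b$. Player 3 is active at $x_4$, so $V_0(x_4,P)\succ_3b$ for all such $P$. By Lemma~\ref{lem:basic}(ii), $V(x_4,P)\succ_3b$ for all such $P$. The default at $(x_3,P)$ is $c$ or $V(x_4,P)$, and $c\succ_3b$. A second use of Lemma~\ref{lem:basic}(ii) gives
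\begin{equation}
\label{eq:notb}
V(x_3,P)\succ_3b\quad\text{whenever }\{3\}\in P.
\end{equation}

Now follow $P^0$ up the spine, starting from $V(y_1)=a^*$. At $x_4$ the default is $a^*$. The leaves in $Z(x_4)$ that player 3 prefers to it lie in $F\cup\{c^*\}$, so $V(x_4)=a^*$. At $x_3$ the default is $c$. The leaves that player 2 prefers to it lie in $F\cup\{c^*,b\}$, and \eqref{eq:notb} excludes $b$. So $V(x_3)=c$.

At $x_2$ the default is $c$, by Lemma~\ref{lem:clause}(i). Suppose that an offer $(z,C)$ replaces it. Some player other than 1 prefers $z$ to $c$. Since $z\notin F\cup\{c^*\}$ and $a\notin Z(x_2)$, the rankings give $z\in\{b,a^*\}$. By Lemma~\ref{lem:basic}(i), $z$ is an outcome of $(x_3,P^0_C)$.
\begin{itemize}
\item If $z=b$, then $3\notin C$, because $c\succ_3b$. This contradicts \eqref{eq:notb}.
\item If $z=a^*$, then $2\notin C$, because $c\succ_2a^*$. Player 2 is then a block of $P^0_C$, and he is active at $x_3$. Hence $z\succeq_2c$, a contradiction.
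\end{itemize}
So $V(x_2)=c$. At $x_1$ the default is $c$, and the leaves that player 3 prefers to it lie in $F\cup\{c^*\}$. Thus $V(x_1)=c$.
\end{proof}

\begin{lemma}
\label{lem:notaim}
If the grand coalition does not aim at $a^*$ and $\varphi$ is unsatisfiable, then $V(x_1)=a$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exclude}, $a^*$ never stands, and under $P^0$ no leaf in $F$ stands at $y_1$ or above. By Lemma~\ref{lem:basic}(i),
\begin{equation}
\label{eq:notc}
V(y_1,P)\succeq_1d_1\succ_1c^*\quad\text{whenever }\{1\}\in P.
\end{equation}
Hence $V(y_1)\in D$, and the default at $(x_4,P^0)$ is $b$. An offer $(z,C)$ that replaces it must have $z\succ_3b$ and $z\in Z(x_4)$, so $z=c^*$. Then $1\notin C$, because $b\succ_1c^*$. But $c^*$ is an outcome of $(y_1,P^0_C)$, contrary to \eqref{eq:notc}. So $V(x_4)=b$.

At $x_3$ the default is $b$, and player 2 prefers only leaves in $F$ to it. So $V(x_3)=b$. At $x_2$ the default is $b$, and the leaves in $Z(x_2)$ that player 1 prefers to it lie in $F\cup\{a^*\}$. So $V(x_2)=b$.

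At $x_1$ the default is $a$. Suppose that an offer $(z,C)$ replaces it. Then $z\succ_3a$, so $z\in\{c,c^*\}$. Only players 2 and 3 prefer these leaves to $a$. Hence $C=\{2,3\}$, and $z$ is an outcome of $(x_2,P^{23})$.

At that position the active block is $\{1\}$, so player 1 likes $z$ at least as much as the outcome of each clause game. He prefers every leaf in $L$ to $z$. Therefore no clause game has its outcome in $L$ under $P^{23}$. By Lemma~\ref{lem:clause}(ii) and (iii), $\varphi$ is satisfiable, a contradiction.
\end{proof}

By Lemmas~\ref{lem:aim} and~\ref{lem:notaim}, if $\varphi$ is unsatisfiable then every consistent CES of $\Gamma_n(\varphi)$ has outcome $a$ or $c$. Both are inefficient. To prove Theorem~\ref{thm:three}, take $\varphi=(\xi)\wedge(\neg\xi)$. The spine then carries $2n+5$ leaves, and the two literal games carry six more. \qed

\subsection{Proof of Theorem~\ref{thm:np}}
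\label{app:np}

\head{Hardness} Satisfiability of formulas in conjunctive normal form is NP-complete (Cook, 1971), and $\Gamma_n(\varphi)$ can be built in polynomial time. If $\varphi$ is unsatisfiable, the preceding subsection shows that no Paretian utilities ensure efficiency.

Suppose that $\varphi$ is satisfiable, and fix a satisfying assignment. Define strict coalitional utilities by the following rankings.
\begin{itemize}
\item The grand coalition ranks $c^*$ first, and ranks the other leaves as player 1 does. This is Paretian because $c^*$ is efficient.
\item For $\{2,3\}$, start from the ranking of player 3 and move $f_2$ to the last place. For each true variable, reorder its leaves in $S\cup L$, which are consecutive, as player 2 ranks them. Each pair of leaves is now ordered as by player 2 or as by player 3, so the ranking is Paretian.
\item Every other coalition uses the ranking of one of its members.
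\end{itemize}
Every CES is now consistent, and the grand coalition aims at $c^*$. So $a^*$ never stands. By \eqref{eq:sen}, every occurrence of a true literal passes. Hence all clause games have outcomes in $R$ under $P^{23}$.

Put $F'=F\setminus\{f_2,f_3\}$. The ranking of $\{2,3\}$ begins with $F'\succ_{23}c^*\succ_{23}c$. By Lemma~\ref{lem:basic}(i),
\begin{equation}
\label{eq:pair}
V(x_3,Q)\in F'\cup\{c^*,c\}\quad\text{whenever }\{2,3\}\in Q.
\end{equation}
By Lemma~\ref{lem:exclude}(i), no leaf in $F'$ stands at $x_1$, $x_2$ or $x_3$ under $P^{23}$. Since $T(x_3)=c^*$ dominates $c$, Lemma~\ref{lem:basic}(iii) gives $V(x_3,P^{23})=c^*$.

At $(x_2,P^{23})$ the default is $c^*$. Suppose that an offer $(z,C)$ replaces it. The coalition $C$ contains a block other than $\{1\}$, hence a player $k\geq3$. This player prefers $z$ to $c^*$. Since $z\neq a^*$ and $a\notin Z(x_2)$, we get $z\in F$, and so $z\in\{f_2,f_3\}$. One of players 2 and 3 would reject this leaf, so $C$ does not contain their block. Then $z$ is an outcome of $(x_3,Q)$ for a partition $Q$ with $\{2,3\}\in Q$, contrary to \eqref{eq:pair}. Hence $V(x_2,P^{23})=c^*$.

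At $(x_1,P^{23})$ the default is $c^*$, and only leaves in $F'$ are better for $\{2,3\}$. The solution of this position is therefore $(c^*,\{2,3\})$.

Finally, consider $(x_1,P^0)$. Every standing outcome is at least as good as $a$ for player 3, and lies outside $F\cup\{a^*\}$. So it belongs to $\{a,c,c^*\}$. Players 2 and 3 both prefer $c^*$ to $a$ and to $c$. Once the offer $(c^*,\{2,3\})$ has been considered, $c^*$ therefore stands, and nothing can replace it. Every CES has the efficient outcome $c^*$.

\head{Membership in NP for $n=3$} Suppose that some Paretian utilities ensure efficiency. Refine them to strict utilities, which are again Paretian. A choice in step (a) that is optimal after the refinement was optimal before it. The order in step (b) is unaffected: either $P=P^0$ and $M$ is a singleton, or there is at most one offer. Thus every CES for the refined utilities is a CES for the original ones, and the refined utilities also ensure efficiency.

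A certificate consists of four linear orders on $Z$, one for each coalition with at least two members. The Paretian property can be checked pair by pair. With strict utilities, each position with at most two blocks has a unique solution. Under $P^0$, tied offers have the same outcome, so their order does not affect $V(x)$. The CES outcome is therefore unique. Backward induction over the nodes and the five partitions computes it in polynomial time, and its efficiency can then be checked directly. \qed

\end{document}
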